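# Error bounds at almost every level: Optimal orders and counterexamples

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 49J52, 49J53, 90C31, 26B25.

*Key words and phrases.* Error bounds, Quasiconvexity, Slope, Sard theorem, Hausdorff measure.

**Abstract.** We determine which error bounds an inequality $f(x)\le t$ in $\mathbb R^n$ must satisfy for almost every $t$. A gauge $\omega$ works for all functions if and only if $\int_0^1\omega(s)^{-n}ds<\infty$. For quasiconvex functions and $n\ge2$, the optimal Hölder order is $2/(n+1)$, and there is an everywhere differentiable, locally Lipschitz, quasiconvex function with no error bound of higher order at any point. In an infinite dimensional Banach space no gauge works, even for Lipschitz quasiconvex functions.

## 1 Introduction

An *error bound* of order $\beta$ for an inequality $f(x)\le t$ is an estimate
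$$d(x,[f\le t])\le c\,(f(x)-t)_+^{\beta}. \tag{1}$$
Its classical sources are polyhedrality [12], analyticity [17], and convexity together with the Slater condition [19].

Fabian, Henrion, Kruger and Outrata [11] arranged the criteria for (1) with $\beta=1$, $t=f(\bar x)$ and $x$ near $\bar x$ into one scheme; see also [1] and the later papers [8, 15, 16]. For a lower semicontinuous convex function, the scheme gives an error bound wherever the slope is positive, that is, at every point of the domain except the minimizers. Example 3.4 of [11] is a quasiconvex function for which a positive slope is insufficient at a single point. We ask how widespread such a failure can be, and what remains of (1) when all the criteria fail.

The known results for typical levels rely on structure. Almost every value of a function of class $C^{n-1,1}$ on $\mathbb R^n$, $n\ge2$, is noncritical [2], which gives (1) on bounded sets with $\beta=1$. Related results for smooth constraint systems are in [20], and for tame ones in [4, 13]. Clarke's calmness holds for almost every right-hand side [7], but it concerns one fixed objective. The nonlinear error bounds for quasiconvex systems in [21] use a gauge that depends on the system.

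We prove the following.

* Every function on $\mathbb R^n$ satisfies (1) on bounded sets, for all $\beta<1/n$ and almost every $t>\inf f$. The admissible gauges are characterized by an integral test. The test stays the same for functions that are $C^{n-1,\alpha}$ for every $\alpha<1$ (Theorem 2.1).
* For quasiconvex functions the order improves to $2/(n+1)$. When $n\ge2$, order $\beta$ can fail at all levels in a set $E$ if and only if $E$ has zero Hausdorff measure in dimension $\beta(n+1)/2$ (Theorem 3.1).
* When $n\ge2$, all orders above $2/(n+1)$ can fail at *every point* of a differentiable, locally Lipschitz, quasiconvex function whose gradient is nonzero almost everywhere (Corollary 4.1). Even the necessary condition NC1 of [11] then holds nowhere.
* In every infinite dimensional Banach space, any prescribed gauge fails at every point for some Lipschitz quasiconvex function (Theorem 5.1).

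To the best of our knowledge these results are new, but several tools are borrowed. The example in Section 2 adapts Whitney's construction [22]. The use of caps of a parallel body comes from polyhedral approximation [6, 10]. Monotone geometric functionals of convex level sets were used in [18], and nested convex sets with nonsummable Hausdorff distances underlie a counterexample in [3]. The differentiation argument in Section 4 follows Katznelson and Stromberg [14]. Convex functions built from weak\* null sequences appear in [5].

Section 2 treats arbitrary functions and Section 3 quasiconvex ones. Sections 4 and 5 contain the differentiable and the infinite dimensional examples.

We write $\mathbb B$ for the closed unit ball, $[f\le t]=\{x: f(x)\le t\}$, $\alpha_+=\max(\alpha,0)$, and $|I|$ for the length of an interval. The space $\mathbb R^n$ is Euclidean. A function is quasiconvex if all the sets $[f\le t]$ are convex.

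## 2 Arbitrary Functions: An Integral Test

Throughout, a *gauge* is an increasing homeomorphism $\omega$ of $[0,\infty)$, with $\omega(\infty)=\infty$. Only its behaviour near $0$ will matter.

**Definition 2.1.** *Let $f:X\to\mathbb R\cup\{\infty\}$ be a function on a normed space.*

*(i). $f$ has an $\omega$-error bound at a point $\bar x$ with $f(\bar x)=t<\infty$ if, for some $c>0$ and all $x$ near $\bar x$,*
$$d(x,[f\le t])\le c\,\omega\big((f(x)-t)_+\big). \tag{2}$$

*(ii). A level $t>\inf f$ is regular if (2) holds on every bounded set, with $c$ depending on the set. The other levels $t>\inf f$ form the exceptional set $E_\omega(f)$.*

If $t$ is regular, then $f$ has an $\omega$-error bound at every point of $f^{-1}(t)$. For $\omega(s)=s$, property (i) says that the error bound modulus
$$\operatorname{Er}f(\bar x)=\liminf_{x\to\bar x,\ f(x)>f(\bar x)}\frac{f(x)-f(\bar x)}{d(x,[f\le f(\bar x)])}$$
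is positive. Neither property changes under an equivalent renorming.

**Theorem 2.1.** *Let $n\ge1$ and let $\omega$ be a gauge.*

*(i). If $\int_0^1\omega(s)^{-n}ds<\infty$, then $E_\omega(f)$ has Lebesgue measure zero for every $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$.*

*(ii). If the integral diverges, there is $f:\mathbb R^n\to[0,1]$, of class $C^{n-1,\alpha}$ for every $\alpha\in(0,1)$, such that for almost every $t\in(0,1)$ the $\omega$-error bound fails at some point of $f^{-1}(t)$.*

*Proof.* Let $\lambda>1$. When $0<\omega(s)\le1$, the number $\omega(s)^{-n}$ is comparable to the sum of $\lambda^{nj}$ over those $j\ge0$ for which $s\le\omega^{-1}(\lambda^{-j})$. Integrating in $s$ gives
$$\int_0^1\omega(s)^{-n}ds<\infty\quad\Longleftrightarrow\quad\sum_{j\ge0}\lambda^{nj}\omega^{-1}(\lambda^{-j})<\infty. \tag{3}$$

(i) Fix $R\in\mathbb N$ and put $s_j=\omega^{-1}(2^{-j})$. There are $O(2^{nj})$ dyadic cubes $Q$ of side $2^{-j}$ that meet $R\mathbb B$. Put $m_Q=\inf_Qf$, and let $A_j$ be the union of the intervals $[m_Q-s_j,m_Q]$ over those cubes for which $m_Q$ is finite. By (3), the measures of the sets $A_j$ are summable. Hence almost every $t>\inf f$ lies outside $A_j$ for all $j\ge j_0=j_0(t)$.

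Fix such a $t$, and let $x\in R\mathbb B$ satisfy $0<f(x)-t\le s_{j_0}$. Choose $j\ge j_0$ with $s_{j+1}<f(x)-t\le s_j$, and a dyadic cube $Q\ni x$ of side $2^{-j}$. Then $t\ge m_Q-s_j$. Since $t\notin A_j$, it follows that $t>m_Q$. Thus $Q$ meets $[f\le t]$, and
$$d(x,[f\le t])\le\sqrt n\,2^{-j}\le2\sqrt n\,\omega(f(x)-t).$$
For $f(x)-t>s_{j_0}$, estimate (2) holds with a larger constant because the distance is bounded on $R\mathbb B$. Taking the union of the null sets over $R$ proves (i).

(ii) Put $b=3^n$, $a_0=1$ and $a_j=\frac13a_{j-1}(1-(j+1)^{-2})$. Then $\frac123^{-j}\le a_j\le3^{-j}$. Start with the unit cube as generation $0$. Cut each cube of generation $j-1$ into $b$ equal cells, and label them $0,\dots,b-1$ so that *the central cell has label $0$*. The closed cubes of side $a_j$ concentric with these cells form generation $j$. Such a cube $Q$ inherits the label $i(Q)$ of its cell.

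The distance from $Q$ to the boundary of its cell is at least $3^{-j}/(4(j+1)^2)$. Choose a smooth function $\chi_Q$ with values in $[0,1]$, equal to $1$ on $Q$ and supported in the interior of the cell, with $\|D^k\chi_Q\|_\infty\le C(j^23^j)^k$ for $k\le n$. Set
$$f=\sum_{j\ge1}f_j,\qquad f_j=b^{-j}\sum_{Q\text{ of generation }j}i(Q)\chi_Q.$$
The supports within one generation are disjoint. Hence $0\le f\le1$ and $\|D^kf_j\|_\infty=O(j^{2k}3^{(k-n)j})$. Interpolating between $k=n-1$ and $k=n$ gives $\|f_j\|_{C^{n-1,\alpha}}=O(j^{2n}3^{-(1-\alpha)j})$. So $f$ has the stated smoothness.

Let $t=\sum_ji_jb^{-j}\in(0,1)$ be irrational, written in base $b$. Its digits select a nested sequence of cubes, whose common point $x(t)$ satisfies $f(x(t))=t$.

Fix $q\in\mathbb N$ and put $\sigma_j=\omega^{-1}(3^{-j-q})$. Let $l_j$ be the least nonnegative integer with $b^{-j-l_j}\le\sigma_j$. Then $b^{-l_j}\ge\min(1,b^{j-1}\sigma_j)$, so $\sum_jb^{-l_j}=\infty$ by (3). Consider the events
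$$B_j=\{t:\ i_j\ne b-1,\ \ i_{j+1}=\dots=i_{j+l_j}=b-1\}.$$
Their measures $(1-1/b)b^{-l_j}$ have infinite sum. For $j<k$, the events $B_j$ and $B_k$ are disjoint if $k\le j+l_j$, and independent otherwise. The variance of $\sum_{j\le N}\mathbf 1_{B_j}$ is therefore at most its mean. By Chebyshev's inequality, almost every $t$ belongs to infinitely many $B_j$. Take a $t$ for which this holds for every $q$.

If $t\in B_j$, let $Q'$ be the cube with successive labels $i_1,\dots,i_{j-1},i_j+1$, and let $y$ be its center. Central cells have label $0$, so
$$\min_{Q'}f=f(y)=\sum_{k\le j}i_kb^{-k}+b^{-j},\qquad 0<f(y)-t\le b^{-j-l_j}\le\sigma_j.$$
In particular, $Q'$ misses $[f\le t]$, and
$$\frac{d(y,[f\le t])}{\omega(f(y)-t)}\ge\frac{a_j/2}{3^{-j-q}}\ge\frac{3^q}{4}.$$
The points $y$ and $x(t)$ lie in the same cube of generation $j-1$. Since $j$ and $q$ can be arbitrarily large, there is no $\omega$-error bound at $x(t)$. $\square$

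**Example 2.1.** The gauge $s^\beta$ passes the test exactly when $\beta<1/n$. A gauge equal to $s^{1/n}(\log(1/s))^\gamma$ near $0$ passes it exactly when $\gamma>1/n$.

**Remark 2.1.** For $n\ge2$ there is thus a jump at the smoothness threshold of Sard's theorem. Class $C^{n-1,1}$ gives order $1$ at almost every level [2]. Membership in all the classes $C^{n-1,\alpha}$, $\alpha<1$, guarantees only the gauges that work for arbitrary functions.

## 3 Quasiconvex Case

In this section
$$p=\frac{n+1}2,\qquad h=\omega^p.$$
A set $E\subset\mathbb R$ is called *$h$-null* if, for each $\varepsilon>0$, it can be covered by countably many intervals $I_i$ with $\sum_ih(|I_i|)<\varepsilon$. Equivalently, its Hausdorff measure with gauge $h$ is zero.

### 3.1 Size of the exceptional set

**Proposition 3.1.** *If $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is quasiconvex, then $E_\omega(f)$ is $h$-null.*

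*Proof.* Fix $R\in\mathbb N$ and put
$$K_t=[f\le t]\cap R\mathbb B,\qquad V(t)=\operatorname{vol}(K_t+\mathbb B).$$
The function $V$ is nonnegative, nondecreasing and bounded.

Suppose that $K_t\ne\emptyset$, $x\in K_{t+s}$ and $r=d(x,K_t)>0$. By separation, there is a unit vector $\nu$ with $\langle\nu,y-x\rangle\le-r$ for all $y\in K_t$. The cap
$$\{w\in x+\mathbb B:\ \langle\nu,w-x\rangle>1-r\}$$
therefore lies in $K_{t+s}+\mathbb B$ and misses $K_t+\mathbb B$. For $r\le1$, its closure contains a cone of height $r$ and base radius $\sqrt r$. Since always $r\le2R$, there is $c=c(n,R)>0$ such that
$$V(t+s)-V(t)\ge c\,d(x,K_t)^p. \tag{4}$$

Let $E_R$ be the set of $t$ for which $K_t\neq\emptyset$ and $d(x,K_t)/\omega(f(x)-t)$ is unbounded on $\{x\in R\mathbb B:t<f(x)<\infty\}$. Then $E_\omega(f)\subset\bigcup_RE_R$, so it suffices to treat $E_R$.

Fix $M>0$. By (4), each $t\in E_R$ is the left endpoint of an interval $[t,t+s]$, $s>0$, with $V(t+s)-V(t)\ge Mh(s)$. The lengths of these intervals are bounded. The Vitali covering lemma gives a countable disjoint subfamily $J_i$ whose fivefold enlargements cover $E_R$. Cutting each enlargement into five equal parts, we obtain a cover whose $h$-sum is
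$$5\sum_ih(|J_i|)\le\frac5M\sup V.$$
Now let $M\to\infty$. $\square$

### 3.2 Functions with prescribed level sets

All the remaining examples are defined through their level sets. In the next two lemmas $Y$ is a Banach space, and $Y\times\mathbb R$ has the norm $\|u\|+|z|$.

**Lemma 3.1.** *Let $H:\mathbb R\times Y\to\mathbb R$ be continuous. Suppose that $H(t,u)-t$ is nondecreasing in $t$, and that $H(t,\cdot)$ is concave and $L_R$-Lipschitz on each ball $R\mathbb B$, with $L_R\ge1$ independent of $t$. Define $f$ by $H(f(u,z),u)=z$.*

*(i). $f$ is quasiconvex, locally Lipschitz, and maps $Y\times\mathbb R$ onto $\mathbb R$. It is Lipschitz if $L_R$ does not depend on $R$.*

*(ii). Suppose that $v_k\to\bar u$, $0<\sigma_k\to0$, and*
$$\frac{H(t+\sigma_k,v_k)-H(t,v_k)}{\omega(\sigma_k)}\to\infty. \tag{5}$$
*Then $f$ has no $\omega$-error bound at $\bar x=(\bar u,H(t,\bar u))$.*

*Proof.* (i) Each $H(\cdot,u)$ is an increasing homeomorphism of $\mathbb R$. Hence $f$ is well defined and surjective, and $[f\le t]=\{(u,z):z\le H(t,u)\}$ is convex. If $t=f(u,z)$, $t'=f(u',z')$ and $u,u'\in R\mathbb B$, then
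$$|t-t'|\le|H(t,u)-H(t',u)|\le|z-z'|+L_R\|u-u'\|.$$

(ii) Put $z_k=H(t+\sigma_k,v_k)$, $x_k=(v_k,z_k)$ and $R=\|\bar u\|+1$. Then $x_k\to\bar x$ and $f(x_k)=t+\sigma_k$. For large $k$, the points $(u,z)$ with $\|u\|>R$ are farther from $x_k$ than $\bar x$ is. All other points of $[f\le t]$ satisfy
$$z_k-H(t,v_k)\le z_k-z+H(t,u)-H(t,v_k)\le L_R\|x_k-(u,z)\|.$$
By (5), $d(x_k,[f\le t])/\omega(\sigma_k)\to\infty$. $\square$

**Lemma 3.2.** *Let $0=g_0\le g_1\le\dots\le g_N$ be continuous convex functions on $Y$. Let $I_i=[\tau_i-s_i,\tau_i]$, where $s_i>0$ and $\tau_1>\dots>\tau_N$. There is a continuous function $G(t,u)$, nonincreasing in $t$, such that each $G(t,\cdot)$ is a convex combination of $g_0,\dots,g_N$ and*
$$G(t,u)-G(t+2s_i,u)\ge g_i(u)-g_{i-1}(u)\qquad(t\in I_i,\ u\in Y).$$

*Proof.* Take $\eta>0$ smaller than all $s_i$ and all $\tau_i-\tau_{i+1}$. Let $\lambda_i$ equal $1$ on $(-\infty,\tau_i]$, equal $0$ on $[\tau_i+\eta,\infty)$, and be affine in between. Put
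$$G(t,u)=\sum_i\lambda_i(t)\big(g_i(u)-g_{i-1}(u)\big).$$
For each $t$, the list $\lambda_1(t),\dots,\lambda_N(t)$ consists of ones, then at most one fractional value, then zeros. So $G(t,\cdot)$ is a convex combination of two consecutive $g_i$. Every summand is nonincreasing in $t$. For $t\in I_i$ we have $\lambda_i(t)=1$ and $\lambda_i(t+2s_i)=0$, which gives the inequality. $\square$

The next lemma is a converse to (4). It allows increments of arbitrary sizes in an arbitrary order.

**Lemma 3.3.** *Let $n\ge2$, $r_1,\dots,r_N>0$ and $\sum_ir_i^p\le1$. There are convex $2$-Lipschitz functions $0=g_0\le\dots\le g_N$ on $\mathbb R^{n-1}$ and points $u_i\in\mathbb B$ such that $g_N(0)\le2$ and*
$$g_i(u_i)-g_{i-1}(u_i)\ge r_i\qquad(i=1,\dots,N).$$

*Proof.* Put $\varphi_0=0$. Given $\varphi_{i-1}$, let $u_i$ minimize it over $\mathbb B$, and set
$$z_i=\varphi_{i-1}(u_i)+r_i,\qquad\varphi_i(u)=\max\{\varphi_{i-1}(u),\ z_i-\|u-u_i\|^2\}.$$
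By the choice of $u_i$,
$$0\le\varphi_i(u)-\varphi_{i-1}(u)\le(r_i-\|u-u_i\|^2)_+\qquad(u\in\mathbb B).$$
The right-hand side is at most $r_i$ and vanishes outside a ball of radius $\sqrt{r_i}$. Its mean over $\mathbb B$ is thus at most $r_i^{1+(n-1)/2}=r_i^p$. Hence every $\varphi_i$ has mean at most $1$ over $\mathbb B$, and so minimum at most $1$ there. It follows that $z_i\le2$.

Define
$$\ell_i(u)=z_i+2\langle u_i,u\rangle-\|u_i\|^2,\qquad g_i=\max(0,\ell_1,\dots,\ell_i).$$
Each $\ell_i$ is affine and $2$-Lipschitz, with $\ell_i(0)\le2$. Since $\ell_j(u)=\|u\|^2+z_j-\|u-u_j\|^2$, we have $g_{i-1}\le\|\cdot\|^2+\varphi_{i-1}$. Therefore
$$g_i(u_i)\ge\|u_i\|^2+z_i\ge g_{i-1}(u_i)+r_i.\qquad\square$$

### 3.3 Characterization of the exceptional levels

**Theorem 3.1.** *Let $n\ge2$, let $\omega$ be a gauge, and let $E\subset\mathbb R$. The following are equivalent.*

*(i). $E$ is $h$-null, where $h=\omega^{(n+1)/2}$.*

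*(ii). $E\subset E_\omega(f)$ for some quasiconvex $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$.*

*(iii). Some Lipschitz quasiconvex function $f$ from $\mathbb R^n$ onto $\mathbb R$ has no $\omega$-error bound at any point of $f^{-1}(E)$.*

*Proof.* Clearly (iii) implies (ii), and (ii) implies (i) by Proposition 3.1. Assume (i).

For each $j\ge1$, cover $E$ by a sequence of nondegenerate closed intervals with $h$-sum less than $2^{-j}$. Cut all these intervals in half and list the halves as $I_1,I_2,\dots$, with lengths $s_i$. Then $\sum_ih(2s_i)<\infty$, so $s_i\to0$. Each $t\in E$ belongs to $I_i$ for infinitely many $i$.

Let $Z_k\subset k\mathbb B$ be a finite $1/k$-net of the ball $k\mathbb B$ in $\mathbb R^{n-1}$, and put
$$\varepsilon_k=\frac{2^{-k}}{(2+2k^2)\operatorname{card}Z_k}.$$
Choose $N_1<N_2<\cdots$ with $\sum_{i\ge N_k}h(2s_i)\le(\varepsilon_k/k)^p$. The $k$th *block* consists of the intervals $I_i$ with $N_k\le i<N_{k+1}$. If several intervals of a block share a right endpoint, keep only a longest one. This does not change the union of the block.

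Order the block by decreasing right endpoints. Apply Lemma 3.3 to the numbers $r_i=k\,\omega(2s_i)/\varepsilon_k$ in this order, and then Lemma 3.2. We obtain a function $G_k$ and points $u_i\in\mathbb B$ with
$$G_k(t,u_i)-G_k(t+2s_i,u_i)\ge k\,\omega(2s_i)/\varepsilon_k\qquad(t\in I_i) \tag{6}$$
for each interval $I_i$ of the block. Set
$$H(t,u)=t-\sum_{k\ge1}\varepsilon_k\sum_{a\in Z_k}G_k\big(t,k(u-a)\big).$$
The $k$th term of the outer sum is nonincreasing in $t$, is convex and $2^{-k}$-Lipschitz in $u$, and lies between $0$ and $2^{-k}(1+\|u\|)$. Thus Lemma 3.1 applies with $L_R=1$.

Let $t\in E$ and $\bar u\in\mathbb R^{n-1}$. For infinitely many $k\ge\|\bar u\|$, the level $t$ lies in an interval $I_i$ of the $k$th block. Choose $a\in Z_k$ within $1/k$ of $\bar u$, and put $v_k=a+u_i/k$ and $\sigma_k=2s_i$. Then $\|v_k-\bar u\|\le2/k$. By (6) and the monotonicity of all the other terms,
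$$H(t+\sigma_k,v_k)-H(t,v_k)\ge k\,\omega(\sigma_k).$$
Lemma 3.1 (ii) now gives (iii). $\square$

**Corollary 3.1.** *Let $n\ge2$.*

*(i). Every quasiconvex function on $\mathbb R^n$ satisfies (1) on bounded sets with $\beta=2/(n+1)$, for almost every $t>\inf f$.*

*(ii). If*
$$\liminf_{s\downarrow0}\ \omega(s)\,s^{-2/(n+1)}=0, \tag{7}$$
*then some Lipschitz quasiconvex function on $\mathbb R^n$ has no $\omega$-error bound at any point.*

*Proof.* In (i) we have $h(s)=s$. Under (7), $h(s)/s\to0$ along some sequence $s\downarrow0$. Covering a bounded interval by intervals of such a length $s$ shows that it is $h$-null. Hence $\mathbb R$ is $h$-null, and Theorem 3.1 applies with $E=\mathbb R$. $\square$

## 4 Differentiable Case

A $C^1$ function has a linear error bound somewhere, since it is either constant or has a noncritical point. Differentiability at every point does not suffice.

**Theorem 4.1.** *Let $n\ge2$ and let $\omega$ satisfy (7). There is a quasiconvex, locally Lipschitz, everywhere Fréchet differentiable function $f:\mathbb R^n\to\mathbb R$ such that:*

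*(i). $f$ has no $\omega$-error bound at any point;*

*(ii). $\nabla f\ne0$ almost everywhere;*

*(iii). each set $f^{-1}(t)$ is the graph of a $C^2$ function on $\mathbb R^{n-1}$ whose Hessian lies between $-3I$ and $-I$.*

*Proof.* **Step 1: two periodic functions.** Write $\varrho(\tau)=d(\tau,\mathbb Z)$, and let $\operatorname{av}_J$ denote the average over an interval $J$. For $0<\eta\le1/4$ put
$$A(\tau)=\min\{1,\sqrt{\eta/\varrho(\tau)}\},$$
with $A=1$ on $\mathbb Z$. If $|J|\le1$, then
$$\int_JA\le2\int_0^{|J|/2}\sqrt{\eta/\sigma}\,d\sigma=\sqrt{8\eta|J|}.$$
In particular, the mean $\mu$ of $A$ over a period is at most $\sqrt{8\eta}$. We claim that
$$\operatorname{av}_JA\le4A(\tau)\qquad(\tau\in J). \tag{8}$$
This is clear when $A(\tau)=1$. Otherwise $A(\tau)=\sqrt{\eta/\varrho(\tau)}$, and there are three cases.

* If $|J|\le\varrho(\tau)/2$, then $A\le\sqrt2A(\tau)$ on $J$.
* If $\varrho(\tau)/2<|J|\le1$, the average is at most $\sqrt{8\eta/|J|}\le4A(\tau)$.
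* If $|J|>1$, the average is at most $2\mu\le4\sqrt{2\eta}\le4A(\tau)$.

For an integer $N\ge2/\eta$, let $S\ge0$ be a continuous $1$-periodic function with mean $\eta^2$, supported in $[0,1/N]+\mathbb Z$. Then
$$\operatorname{av}_JS\le3\eta\qquad\text{if }\tau\in J\text{ and }A(\tau)<1. \tag{9}$$
Indeed, in this case $\varrho(\tau)>\eta$. So $S$ vanishes on $J$ if $|J|\le\eta/2$. For longer intervals the average is at most $\eta^2(1+1/|J|)\le3\eta$.

The spikes of $S$ will destroy the error bound, and $A$ will preserve differentiability near them.

**Step 2: the construction.** Put $m=n-1$. Fix a smooth function $\psi\ge0$ on $\mathbb R^m$ that vanishes outside $(-1,1)^m$ and satisfies $\sum_{a\in\mathbb Z^m}\psi(\cdot-a)=1$. Note that $\psi(0)=1$.

Fix $k\ge1$ and take $\eta=\eta_k=4^{-k}$. For $s>0$ and an integer $L$, both chosen below, put $N=L^m$ and $P=Ns$. Let $\pi:\mathbb Z^m\to\{0,\dots,N-1\}$ number the residue classes modulo $L$. Define
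$$\psi_a(u)=\psi(kLu-a),\qquad\tilde\psi_a=\sum_{\|a'-a\|_\infty\le1}\psi_{a'},\qquad\theta_a(t)=\frac tP-\frac{\pi(a)}N.$$
Then $\sum_a\tilde\psi_a=3^m$, and $\tilde\psi_a=1$ wherever $\psi_a>0$. Put
$$\alpha_k(t,u)=\sum_a\tilde\psi_a(u)A(\theta_a(t)),\qquad\gamma_k(t,u)=\sum_a\psi_a(u)S(\theta_a(t)),$$
$$H_k(t,u)=\int_0^t(\alpha_k+\gamma_k)(t',u)\,dt'.$$

The integral over $[0,t]$ of a nonnegative $P$-periodic function differs from $t$ times its mean by at most $P$ times its mean. The means $\mu_k$ of $A$ and $\eta_k^2$ of $S$ are at most $1$, and the supports of the $\tilde\psi_a$ have bounded overlap. Hence
$$H_k(t,u)=(3^m\mu_k+\eta_k^2)\,t+e_k(t,u),\qquad\|D_u^je_k\|_\infty\le CP(kL)^2=Ck^2L^{n+1}s \tag{10}$$
for $j=0,1,2$, where $C$ depends only on $n$ and $\psi$.

Define $c_k>0$ by $Ck^2c_k^{n+1}=2^{-k}$, and take $L=\lfloor c_ks^{-1/(n+1)}\rfloor$. The bound in (10) is then at most $2^{-k}$. As $s\downarrow0$, we have $N\to\infty$ and $P\sim c_k^ms^{2/(n+1)}$. By (7), we can fix $s=s_k\le1/k$ such that
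$$N\ge2/\eta_k,\qquad\eta_k^2P\ge k\,\omega(2s_k). \tag{11}$$

Now set
$$H(t,u)=t-\|u\|^2+\sum_{k\ge1}H_k(t,u).$$
Since $\sum_k\sqrt{\eta_k}<\infty$, it follows from (10) that $H$, $\nabla_uH$ and $D_u^2H$ are jointly continuous. Moreover, $\|\nabla_uH\|\le2\|u\|+1$ and $-3I\le D_u^2H\le-I$. Each $H_k$ is nondecreasing in $t$. Lemma 3.1 therefore gives a locally Lipschitz quasiconvex function $f$ satisfying (iii).

**Step 3: failure of the error bound.** Fix $t$, $\bar u$ and $k$. The interval $[t,t+2s_k]$ contains $[js_k,(j+1)s_k]$ for some integer $j$. The points $a/(kL)$ with $\pi(a)\equiv j\pmod N$ form a translate of $k^{-1}\mathbb Z^m$. Let $v_k=a/(kL)$ be one of them within $\sqrt m/k$ of $\bar u$.

Then $\psi_a(v_k)=1$, and $\theta_a$ maps $[js_k,(j+1)s_k]$ onto an integer translate of $[0,1/N]$. By (11),
$$H(t+2s_k,v_k)-H(t,v_k)\ge\eta_k^2P\ge k\,\omega(2s_k).$$
Lemma 3.1 (ii) gives (i).

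**Step 4: differentiability.** Fix $(t,u)$ and put
$$D(t,u)=1+\sum_k(\alpha_k+\gamma_k)(t,u)\in[1,\infty].$$
We show that $H(\cdot,u)$ has derivative $D(t,u)$ at $t$. Its difference quotient over an interval $J$ with endpoint $t$ is
$$1+\sum_k\operatorname{av}_J(\alpha_k+\gamma_k)(\cdot,u).$$
Each summand is nonnegative and tends to $(\alpha_k+\gamma_k)(t,u)$ as $|J|\to0$. If $D(t,u)=\infty$, the claim follows from Fatou's lemma.

If $D(t,u)<\infty$, then $\alpha_k(t,u)<1$ for all large $k$. For such $k$ and every $a$ with $\psi_a(u)>0$, we have $\tilde\psi_a(u)=1$ and hence $A(\theta_a(t))<1$. By (8) and (9), the $k$th summand is at most $4\alpha_k(t,u)+3\eta_k$ for every $J$. These bounds are summable, so the claim follows by dominated convergence.

Let $f(u,z)=t$ and $f(u+v,z+\zeta)=t+\delta$, where $(v,\zeta)\to0$. Then $\delta\to0$, and the continuity of $\nabla_uH$ gives
$$H(t+\delta,u)-H(t,u)=\zeta-\langle\nabla_uH(t,u),v\rangle+o(\|v\|).$$
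By the claim, $\delta$ equals the left-hand side multiplied by $1/D(t,u)+o(1)$, where $1/\infty=0$. Thus $f$ is Fréchet differentiable, with
$$\nabla f(u,z)=\frac{(-\nabla_uH(t,u),\,1)}{D(t,u)}.$$

Finally, $H(t,u)-H(0,u)=\int_0^tD(t',u)\,dt'$ by monotone convergence. For each $u$, the function $H(\cdot,u)$ is therefore locally absolutely continuous, and $\{t:D(t,u)=\infty\}$ is a null set. Its image $\{z:\nabla f(u,z)=0\}$ is null as well. Fubini's theorem gives (ii). $\square$

**Corollary 4.1.** *For every $n\ge2$ there is a differentiable, locally Lipschitz, quasiconvex function on $\mathbb R^n$, with nonzero gradient almost everywhere, that has no local error bound of any order $\beta>2/(n+1)$ at any point. In particular, $\operatorname{Er}f\equiv0$.*

*Proof.* Apply Theorem 4.1 with $\omega(s)=s^{2/(n+1)}/\log(1/s)$ near $0$. For every $\beta>2/(n+1)$, including $\beta=1$, we have $s^\beta\le\omega(s)$ for small $s$. $\square$

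**Remark 4.1.** For locally Lipschitz functions, the three uniform strict slopes of [11] coincide with $\operatorname{Er}f$; see Theorem 2.1 and Corollary 2.1 there. For the function above they all vanish identically. The necessary condition NC1 and the sufficient conditions C1–C11 of [11] thus fail at every point. Yet the convex criterion C13, namely $0\notin\partial f(\bar x)$ with the Fréchet subdifferential, holds almost everywhere.

## 5 Infinite Dimensional Case

The orders found so far tend to zero as the dimension grows. In infinite dimensions, no gauge can replace them.

**Theorem 5.1.** *Let $X$ be an infinite dimensional Banach space and $\omega$ any gauge. There is a Lipschitz quasiconvex function from $X$ onto $\mathbb R$ that has no $\omega$-error bound at any point.*

*Proof.* Up to an equivalent norm, $X=Y\times\mathbb R$ with $Y$ infinite dimensional. By the Josefson–Nissenzweig theorem [9, Chapter XII], there are $y_j^*\in Y^*$ of norm one that converge weak\* to $0$.

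For each finite dimensional subspace $F\subset Y^*$ we have $\liminf_jd(y_j^*,F)\ge1/2$. Indeed, suppose that $\|y_j^*-z_j^*\|\le\gamma$ along a subsequence, with $z_j^*\in F$. We may assume that $z_j^*\to z^*$ in norm. Weak\* lower semicontinuity gives $\|z^*\|\le\gamma$, and the triangle inequality then gives $1\le2\gamma$.

The distance $d(y^*,F)$ is the norm of the restriction of $y^*$ to the common kernel of $F$. After passing to a subsequence, we can therefore find unit vectors $w_j\in Y$ with
$$\langle y_j^*,w_j\rangle\ge1/3,\qquad\langle y_i^*,w_j\rangle=0\quad(i<j).$$

For $k\ge1$, define $s_k$ by $\omega(2s_k)=8^{-k}$. Cover $[-k,k]$ by adjacent closed intervals $I_1,\dots,I_N$ of length $s_k$, numbered from right to left. Apply Lemma 3.2 to these intervals and to
$$g_i=\max(0,y_{k+1}^*,\dots,y_{k+i}^*),$$
and call the resulting function $G_k$. Then
$$H(t,u)=t-\sum_{k\ge1}2^{-k}G_k(t,u)$$
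satisfies the assumptions of Lemma 3.1 with $L_R=1$.

Fix $t$ and $\bar u$. The numbers $\delta_k=\sup_{j>k}|\langle y_j^*,\bar u\rangle|$ tend to $0$. For $k\ge|t|$, choose $i$ with $t\in I_i$ and put
$$v_k=\bar u+3(2\delta_k+2^{-k})\,w_{k+i}.$$
Then $v_k\to\bar u$. Also $g_{i-1}(v_k)=g_{i-1}(\bar u)\le\delta_k$, whereas $g_i(v_k)\ge\delta_k+2^{-k}$. Consequently,
$$H(t+2s_k,v_k)-H(t,v_k)\ge4^{-k}=2^k\omega(2s_k),$$
and Lemma 3.1 (ii) completes the proof. $\square$
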